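# A Direct Analysis of Recurrent Natural Policy Gradient for POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cayci and Eryilmaz (2025) established finite-time guarantees for a natural actor-critic method that uses recurrent neural networks to control partially observable Markov decision processes (POMDPs). We give a short, self-contained proof of their main result, the optimality bound for recurrent natural policy gradient (Rec-NPG). The proof expands the log-probability of a single action and telescopes the result. It needs no linearized policy and no divergence between policies. The resulting inequality holds on every run, contains no $m^{-1/4}$ error in the network width $m$, and accounts for the movement of the recurrent weights. The same derivative estimate shortens the analysis of the critic (Rec-TD) and improves its width error from $m^{-1/2}$ to $m^{-1}$.

## 1 Introduction

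Under partial observability, a good action may depend on the entire history. The recurrent natural actor-critic (Rec-NAC) method of Cayci and Eryilmaz (2025), cited below as [CE], compresses this history with an independently recurrent neural network (IndRNN). Their main result, Theorem 6.3, bounds the optimality gap $V_n$ over $N$ policy updates:

$$
\min_{n<N}\mathbb E_0[V_n]\lesssim
\frac{\ln|\mathbb A|}{(1-\gamma)\sqrt N}
+\frac{\|\rho\|^2}{1-\gamma}\frac{p_T(\alpha_m\varrho_1)}{m^{1/4}}
+\frac{\gamma^Tr_\infty}{(1-\gamma)^2}
+\frac{\sqrt\kappa}{N\sqrt{1-\gamma}}\sum_{n<N}\mathbb E_0\sqrt{\varepsilon_n}.
\tag{1}
$$

Here $T$ is the truncation length, $\rho$ the projection radius, $\kappa$ a concentrability coefficient, and $\varepsilon_n$ the compatible function approximation error. The factor $p_T(\alpha_m\varrho_1)$ measures the memory of the network.

Two observations lead to a shorter proof.

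**Observation 1.** The proof in [CE] replaces the policy by a log-linear surrogate built at initialization. It compares the two policies by the log-sum inequality, bounds the drift of a Kullback–Leibler potential through the surrogate, and returns to the true scores by Pinsker's inequality. The last step produces the term $m^{-1/4}$. The true log-policy is already smooth, so these comparisons can be dropped.

**Observation 2.** The log-probability of an action starts at $-\ln|\mathbb A|$ and never exceeds zero. This bounds the cumulative score of every action after every history, before any expectation is taken.

We use these observations to answer three questions.

**Q₁. What does the analysis of Rec-NPG require?**

▷ It requires two scalar recursions for one hidden unit, one Taylor expansion, and the Bellman equation (Theorem 6.1). The whole proof is in Appendices A and C.1 and does not use the analysis of the critic.

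**Q₂. Must the actor stay near its initialization?**

▷ The proof in [CE] treats every actor iterate as lying in the projection set, although the update does not enforce this. Under the same condition, we obtain (1) for all $N$ and $m$, without its second term. Without the condition, we need one further term, of order at most $\sqrt{N/m}$ (Corollary 6.2). A term of this order also occurs in the original proof and is suppressed in (1). Remark 6.3 gives the precise comparison.

**Q₃. Does the analysis of the critic simplify too?**

▷ Yes. We expand at the current iterate and complete one square, which also improves the dependence on the width (Theorem 5.2).

### 1.1 Previous work

Natural policy gradient is due to Kakade (2001). Wang et al. (2019) and Cayci et al. (2022) analyzed it for feedforward networks by linearization. Huang et al. (2026) study neural methods for POMDPs with finite history windows, which is a different setting from ours.

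The closest earlier argument is the NPG regret lemma of Agarwal et al. (2021, Lemma 6.2), which builds on Even-Dar et al. (2009). For MDPs with smooth log-policies, it combines a Taylor expansion with the performance difference identity of Kakade and Langford (2002). We use the same mechanism and claim no novelty for it. The simplification over [CE] comes from applying it to the recurrent policy itself, one history at a time.

Derivative bounds for IndRNNs appear in Cayci and Eryilmaz (2024b), and the small Hessian of wide networks was studied by Liu et al. (2020). We prove the version needed here.

For the critic, we keep the potential and comparison point used in [CE], which go back to Bhandari et al. (2018) and Ji and Telgarsky (2020). Our completed square is a pathwise relative of the Dirichlet-form identities of Ollivier (2018) and Liu and Olshevsky (2021). Tian et al. (2023) applied those identities to neural TD learning.

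### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $p_t(x)=\sum_{k<t}x^k$ for $x\ge0$. Time and iteration indices start at zero.

The symbol $\lesssim$ hides a factor polynomial in $\|\rho\|$ and $p_T(\alpha_m\varrho_1)$, with coefficients depending only on the activation and $r_\infty$. Such polynomial factors are written out in the preprint version of (1) (Cayci and Eryilmaz, 2024a, Theorem 7.3).

## 2 Preliminaries on Partially Observable Markov Decision Processes

Let $\mathbb S,\mathbb Y,\mathbb A$ be finite sets of states, observations and actions, with $\mathbb Y\times\mathbb A$ contained in the unit ball of $\mathbb R^d$. The dynamics are
$$S_{t+1}\sim\mathcal P((S_t,A_t),\cdot),\qquad Y_t\sim\phi(S_t,\cdot).$$
The initial law is fixed, and $\mu$ denotes the law of $Y_0$. The rewards $r_t=r(S_t,A_t)$ satisfy $|r_t|\le r_\infty$.

Write $Z_t=(Y_0,A_0,\dots,A_{t-1},Y_t)$ and $\bar Z_t=(Z_t,A_t)$. An admissible policy $\pi$ draws $A_t\sim\pi_t(\cdot|Z_t)$. It induces a law $P_T^{\pi,\mu}$ on $(S_t,Y_t,A_t)_{t\le T}$.

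**Definition 2.1 (Value functions).** For $\gamma\in(0,1)$, let
$$
\mathcal V_t^\pi(Z_t)=\mathbb E^\pi\Big[\sum_{k\ge t}\gamma^{k-t}r_k\,\Big|\,Z_t\Big],\qquad
\mathcal Q_t^\pi(\bar Z_t)=\mathbb E^\pi\Big[\sum_{k\ge t}\gamma^{k-t}r_k\,\Big|\,\bar Z_t\Big].
$$
The advantage is $\mathcal A_t^\pi=\mathcal Q_t^\pi-\mathcal V_t^\pi$.

Both value functions are bounded in absolute value by $r_\infty/(1-\gamma)$. We fix a policy $\pi^\star$ maximizing $\mathcal V^\pi(\mu)=\mathbb E[\mathcal V_0^\pi(Y_0)]$.

## 3 Independently Recurrent Neural Network Architecture

Let $\varrho\in C^2(\mathbb R)$ satisfy $|\varrho|\le\varrho_0$, $|\varrho'|\le\varrho_1$ and $|\varrho''|\le\varrho_2$ for positive constants $\varrho_0,\varrho_1,\varrho_2$. On input $\bar z_t=(x_0,\dots,x_t)$, where $x_k=(y_k,a_k)$, a hidden unit with weights $\theta=(w,u)\in\mathbb R\times\mathbb R^d$ computes
$$h_{-1}=0,\qquad h_k=\varrho\big(wh_{k-1}+\langle u,x_k\rangle\big).$$
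An IndRNN (Li et al., 2018) of even width $m$, with weights $\Theta_i=(W_{ii},U_i)$ and fixed signs $c_i$, outputs
$$F_t(\bar z_t;\Theta)=\frac1{\sqrt m}\sum_{i=1}^m c_i\,h_t(\bar z_t;\Theta_i).$$

**Definition 3.1 (Symmetric random initialization).** For $i\le m/2$, independently draw $c_i$ uniformly from $\{\pm1\}$, $W_{ii}(0)$ uniformly from $\{\pm\alpha\}$, and $U_i(0)\sim\mathcal N(0,I_d)$. Set $c_{i+m/2}=-c_i$ and $\Theta_{i+m/2}(0)=\Theta_i(0)$.

The paired units cancel, so $F_t(\cdot;\Theta(0))=0$.

Given a bound $\bar\alpha$ on the recurrent weights, put $b=(1+\varrho_0^2)^{1/2}$ and $P=p_{t+1}(\bar\alpha\varrho_1)$, and define
$$
L_t(\bar\alpha)=\varrho_1bP,\qquad \beta_t(\bar\alpha)=\varrho_2b^2P^3+2\varrho_1^2bP^2. \tag{2}
$$
These constants bound the first two derivatives of a hidden unit (Lemma A.1). They are nondecreasing in $t$ and $\bar\alpha$.

### 3.1 Reference Function Class

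For $\nu=(\nu_w,\nu_u)$, let $\mathscr F_\nu$ consist of the sequences
$$f_t(\bar z_t)=\mathbb E\big\langle\nabla_\theta h_t(\bar z_t;\theta_0),\boldsymbol v(\theta_0)\big\rangle,\qquad t\ge0.$$
Here $\theta_0$ has the law of $\Theta_1(0)$, and $\boldsymbol v=(v_w,v_u)$ is measurable with $|v_w|\le\nu_w$ and $\|v_u\|\le\nu_u$. By the chain rule, $\nabla_\theta h_t$ is the random feature $\psi_t$ of [CE].

### 3.2 Max-Norm Projection

For positive radii $\rho=(\rho_w,\rho_u)$, define
$$
\mathcal B=\Big\{(w_i,u_i)_{i=1}^m:\ |w_i|\le\frac{\rho_w}{\sqrt m},\ \|u_i\|\le\frac{\rho_u}{\sqrt m}\Big\},\qquad
\alpha_m=\alpha+\frac{\rho_w}{\sqrt m}.
$$
The projection set $\Omega_{\rho,m}$ is the translate of $\mathcal B$ centered at the initialization. Both sets are convex. Vectors in $\mathcal B$ have norm at most $\|\rho\|$, and $|W_{ii}|\le\alpha_m$ on $\Omega_{\rho,m}$.

## 4 Rec-NAC: A High-Level Algorithmic View

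The actor is the softmax policy
$$\pi_t^\Phi(a|z_t)\propto\exp F_t((z_t,a);\Phi).$$
Its initialization $\Phi(0)$ follows Definition 3.1, so the first policy is uniform. Write $\pi^n=\pi^{\Phi(n)}$. Iteration $n$ has three steps.

1. **Critic.** Rec-TD estimates $\mathcal Q_t^{\pi^n}$, and hence the advantage, for $t<T$.
2. **Actor.** Averaged projected SGD fits $\langle\nabla\ln\pi_t^n,\omega\rangle$ to the estimated advantage in discounted least squares. It returns $\omega_n\in\mathcal B$.
3. **Policy update.** Set $\Phi(n+1)=\Phi(n)+\eta\,\omega_n$.

The constraint on $\omega_n$ is centered at zero, as in the proofs of [CE] and in the preprint version.

## 5 Critic: Recurrent Temporal Difference Learning (Rec-TD)

For a fixed admissible policy $\pi$, the evaluation error is
$$\mathcal R_T^\pi(\Theta)=\mathbb E^\pi\sum_{t<T}\gamma^t\big(F_t(\bar Z_t;\Theta)-\mathcal Q_t^\pi(\bar Z_t)\big)^2.$$

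### 5.1 Recurrent TD Learning Algorithm

Rec-TD starts from Definition 3.1. At iteration $k$ it samples a trajectory and performs the update analyzed in [CE]:
$$
\begin{aligned}
\delta_t&=r_t+\gamma F_{t+1}(\bar Z_{t+1};\Theta(k))-F_t(\bar Z_t;\Theta(k)),\\
D_k&=\sum_{t<T}\gamma^t\delta_t\nabla F_t(\bar Z_t;\Theta(k)),\\
\Theta(k+1)&=\mathbf{Proj}_{\Omega_{\rho,m}}[\Theta(k)+\eta D_k].
\end{aligned}
$$

### 5.2 Theoretical Analysis of Rec-TD

We use the same hypotheses as [CE].

**Assumption 5.1 (Sampling and representation).** The trajectories are independent draws from $P_T^{\pi,\mu}$ and are independent of the initialization. Moreover, $(\mathcal Q_t^\pi)_t\in\mathscr F_\nu$ with $\nu_w\le\rho_w$ and $\nu_u\le\rho_u$.

**Theorem 5.2 (Finite-time bounds for Rec-TD).** *Let $L=L_T(\alpha_m)$ and $\beta=\beta_T(\alpha_m)$, and set*
$$C_T^{(1)}=L^2(r_\infty+2L\|\rho\|)^2,\qquad C_T^{(2)}=(2L\|\nu\|+3\beta\|\rho\|^2)^2.$$
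*Under Assumption 5.1, for every $\eta>0$ and $K\ge1$,*
$$
\frac1K\sum_{k<K}\mathbb E\,\mathcal R_T^\pi(\Theta(k))\le
\frac{\|\nu\|^2}{(1-\gamma)\eta K}+\frac{\eta C_T^{(1)}}{(1-\gamma)^3}
+\frac{C_T^{(2)}}{(1-\gamma)^2m}
+\frac{\gamma^{T+1}}{(1-\gamma)K}\sum_{k<K}\omega_{T,k}^2, \tag{3}
$$
*where $\omega_{t,k}^2=\mathbb E[(F_t(\bar Z_t;\Theta(k))-\mathcal Q_t^\pi(\bar Z_t))^2]$. The expected error of the average iterate is at most four times the right-hand side.*

The proof is in Appendix B.

**Remark 5.3.** The display in Theorem 5.4 of [CE] corresponds to $\eta=1/\sqrt K$. With this choice, (3) implies that theorem, improving $m^{-1/2}$ to $m^{-1}$ and the averaging factor from 10 to 4. The constants have the required polynomial form because $p_{T+1}(x)=1+xp_T(x)$. The errors $\omega_{t,k}$ are uniformly bounded by $\sqrt m\,\varrho_0+r_\infty/(1-\gamma)$, and for $t\le T$ also by $L\|\rho\|+r_\infty/(1-\gamma)$.

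## 6 Actor: Recurrent Natural Policy Gradient (Rec-NPG) for POMDPs

### 6.1 Compatible Function Approximation

Define the optimality gap and the directional score by
$$
V_n=\mathcal V^{\pi^\star}(\mu)-\mathcal V^{\pi^n}(\mu),\qquad
g_t^n(z_t,a)=\big\langle\nabla_\Phi\ln\pi_t^{\Phi(n)}(a|z_t),\omega_n\big\rangle.
$$
The compatible function approximation error and the concentrability coefficient are
$$
\varepsilon_n=\mathbb E^{\pi^n}\sum_{t<T}\gamma^t\big(g_t^n(\bar Z_t)-\mathcal A_t^{\pi^n}(\bar Z_t)\big)^2,\qquad
\kappa=\max_{n<N}\Big\|\frac{dP_T^{\pi^\star,\mu}}{dP_T^{\pi^n,\mu}}\Big\|_\infty.
$$
The expectation in $\varepsilon_n$ is over a fresh trajectory, with $\Phi(n)$ and $\omega_n$ fixed. We write $\mathbb E_0$ for expectation over the run, given the actor's initialization. When $\kappa$ stands outside $\mathbb E_0$, as in (1), it denotes an almost sure upper bound.

### 6.2 Theoretical Analysis of Rec-NPG

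Let
$$G_t(\bar\alpha)=\|\rho\|^2\Big(\frac{L_t(\bar\alpha)^2}{2}+\frac{\beta_t(\bar\alpha)}{\sqrt m}\Big).$$

**Theorem 6.1 (Pathwise bound for Rec-NPG).** *Take any symmetric initialization, any $\eta>0$, and any directions $\omega_0,\dots,\omega_{N-1}\in\mathcal B$. Let $\bar\alpha\ge\max_{i,\,n\le N}|W_{ii}(n)|$. Then*
$$
\frac1N\sum_{n<N}V_n\le
\sum_{t<T}\gamma^t\Big(\frac{\ln|\mathbb A|}{\eta N}+\eta\,G_t(\bar\alpha)\Big)
+\frac{2\gamma^Tr_\infty}{1-\gamma}
+\frac1N\sum_{n<N}\sqrt{p_T(\gamma)\,\kappa\,\varepsilon_n}. \tag{4}
$$

The next result expresses this bound in terms of $\alpha_m$.

**Corollary 6.2 (Optimality of Rec-NPG).** *Let $\eta=1/\sqrt N$, $p=p_T(\alpha_m\varrho_1)$ and $\tau=2\varrho_1\rho_wp\sqrt{N/m}$. For all $N$ and $m$,*
$$
\begin{aligned}
\min_{n<N}\mathbb E_0[V_n]\le{}&
\frac{\ln|\mathbb A|}{(1-\gamma)\sqrt N}
+\frac8{\sqrt N}\sum_{t<T}\gamma^tG_t(\alpha_m)
+\frac{2\gamma^Tr_\infty}{1-\gamma}\\
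&+\frac1{N\sqrt{1-\gamma}}\sum_{n<N}\mathbb E_0\sqrt{\kappa\,\varepsilon_n}
+\frac{2r_\infty}{1-\gamma}\mathbf 1\{\tau>1\}.
\end{aligned}\tag{5}
$$
*If the iterates lie in $\Omega_{\rho,m}$, the last term can be deleted, whatever the values of $N$ and $m$.*

Both proofs are in Appendix C.

**Remark 6.3 (Recovering the theorem of [CE]).** The case $|\mathbb A|=1$ is trivial. Otherwise, since $G_t(\alpha_m)=O(\|\rho\|^2p^3)$ for $t<T$, the second term of (5) is absorbed by the first under $\lesssim$. The original proof has a corresponding term, $\|\rho\|^2\sum_t\gamma^tL_t^2/(2\sqrt N)$ in its own notation. It remains to consider the indicator.

- **Iterates in $\Omega_{\rho,m}$.** The proof in [CE] uses this condition whenever it applies its Lemma B.1 to the actor. Under it, (5) gives (1) for all $N$ and $m$, without the $m^{-1/4}$ term.
- **No condition on the iterates, wide network.** If $\tau\le1$, the same conclusion holds. If $N\le m^{3/4}$, then $\mathbf 1\{\tau>1\}\le\tau^2\le4\varrho_1^2\|\rho\|^2p^2m^{-1/4}$, which again gives (1). This covers the scaling $N\asymp\epsilon^{-2}$, $m\asymp\epsilon^{-4}$ of [CE]. By the case $\tau\le1$, width of order $\epsilon^{-2}$ already suffices.
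- **No condition at all.** Since $\mathbf 1\{\tau>1\}\le\tau$, we get (1) with $\sqrt{N/m}$ in place of $m^{-1/4}$, with the coefficient given by (5). A $\sqrt{N/m}$ term also results from summing the drift inequality of [CE, Proposition E.3]. It appears explicitly in Cayci and Eryilmaz (2024a, Theorem 7.3).

We do not claim (1) without this term when $N\gg m$ and the recurrent weights are unrestricted. The original proof does not give that statement either. Appendix D shows that it fails for general directions in $\mathcal B$, and membership in $\mathcal B$ is the only property of the directions that either proof uses.

## 7 Conclusion

The Rec-NPG bound follows from the smoothness of the true log-policy and the fact that probabilities are at most one. The network enters only through its first two derivatives. These stay bounded in $T$ when $\bar\alpha\varrho_1<1$ and may grow exponentially when $\bar\alpha\varrho_1>1$, which recovers the distinction between short-term and long-term memory drawn in [CE].

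## References

- A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22. arXiv:1908.00261.
- J. Bhandari, D. Russo and R. Singal (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
- S. Cayci and A. Eryilmaz (2024a). Recurrent natural policy gradient for POMDPs. Earlier preprint version, arXiv:2405.18221.
- S. Cayci and A. Eryilmaz (2024b). Convergence of gradient descent for recurrent neural networks: A nonasymptotic analysis. arXiv:2402.12241.
- **[CE]** S. Cayci and A. Eryilmaz (2025). Recurrent natural policy gradient for POMDPs. *Transactions on Machine Learning Research*.
- S. Cayci, N. He and R. Srikant (2022). Finite-time analysis of entropy-regularized neural natural actor-critic algorithm. arXiv:2206.00833.
- E. Even-Dar, S. M. Kakade and Y. Mansour (2009). Online Markov decision processes. *Mathematics of Operations Research* 34.
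- J. Huang, Z. Zhang, A. Velasquez, N. D. Bastian and J. Liu (2026). Finite-time convergence and regret guarantees for neural reinforcement learning in POMDPs. arXiv:2611.07069.
- Z. Ji and M. Telgarsky (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*.
- S. M. Kakade (2001). A natural policy gradient. *NeurIPS*.
- S. M. Kakade and J. Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- S. Li, W. Li, C. Cook, C. Zhu and Y. Gao (2018). Independently recurrent neural network (IndRNN): Building a longer and deeper RNN. *CVPR*.
- C. Liu, L. Zhu and M. Belkin (2020). On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS*.
- R. Liu and A. Olshevsky (2021). Temporal difference learning as gradient splitting. *ICML*.
- Y. Ollivier (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
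- H. Tian, I. Ch. Paschalidis and A. Olshevsky (2023). On the performance of temporal difference learning with neural networks. *ICLR*.
- L. Wang, Q. Cai, Z. Yang and Z. Wang (2019). Neural policy gradient methods: Global optimality and rates of convergence. arXiv:1909.01150.

## Appendix A. Tools for Recurrent Neural Networks and POMDPs

**Lemma A.1 (Derivative bounds).** *For every input, $\|\nabla_\theta h_t\|\le L_t(\bar\alpha)$ and $\|\nabla_\theta^2h_t\|\le\beta_t(\bar\alpha)$ whenever $|w|\le\bar\alpha$. Hence, if $\max_i|W_{ii}|\le\bar\alpha$,*
$$\|\nabla F_t\|\le L_t(\bar\alpha),\qquad \|\nabla^2F_t\|\le\beta_t(\bar\alpha)/\sqrt m.$$

*Proof.* Let dots denote derivatives along a line in a unit direction $(\dot w,\dot u)$. Put $\lambda=\bar\alpha\varrho_1$, $P=p_{t+1}(\lambda)$ and $\zeta_k=wh_{k-1}+\langle u,x_k\rangle$. The chain rule gives
$$\dot\zeta_k=\dot wh_{k-1}+\langle\dot u,x_k\rangle+w\dot h_{k-1},\qquad \dot h_k=\varrho'(\zeta_k)\dot\zeta_k.$$
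Since $\|(h_{k-1},x_k)\|\le b$, we have $|\dot\zeta_0|\le b$ and $|\dot\zeta_k|\le b+\lambda|\dot\zeta_{k-1}|$. Thus $|\dot\zeta_k|\le bP$ and $|\dot h_k|\le\varrho_1bP$ for $k\le t$.

Differentiating again,
$$\ddot h_k=\varrho''(\zeta_k)\dot\zeta_k^2+\varrho'(\zeta_k)\big(2\dot w\dot h_{k-1}+w\ddot h_{k-1}\big).$$
So $|\ddot h_k|\le\varrho_2b^2P^2+2\varrho_1^2bP+\lambda|\ddot h_{k-1}|$. Iterating from $\ddot h_{-1}=0$ gives $|\ddot h_t|\le\beta_t(\bar\alpha)$.

Finally, $\nabla F_t$ has $m$ blocks $c_i\nabla h_t/\sqrt m$, and $\nabla^2F_t$ is block diagonal with blocks $c_i\nabla^2h_t/\sqrt m$. ∎

**Lemma A.2 (Bellman equation).** *At every $\bar z_t$ that has positive probability under both $\pi$ and $\pi'$,*
$$\mathbb E^{\pi'}\big[r_t+\gamma\mathcal V_{t+1}^\pi(Z_{t+1})\,\big|\,\bar Z_t=\bar z_t\big]=\mathcal Q_t^\pi(\bar z_t).$$

*Proof.* The probability of $(s_0,\dots,s_{t+1},\bar z_t,y_{t+1})$ depends on $\pi'$ only through the factor $\prod_{k\le t}\pi_k'(a_k|z_k)$. This factor cancels when we condition on $\bar z_t$. We may therefore take $\pi'=\pi$, and then the identity is the tower property. ∎

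## Appendix B. Proofs for Section 5

*Proof of Theorem 5.2.* Define $\Theta^\star\in\Omega_{\rho,m}$ by
$$\Theta_i^\star=\Theta_i(0)+c_i\boldsymbol v(\Theta_i(0))/\sqrt m,$$
so that $\|\Theta^\star-\Theta(0)\|\le\|\nu\|$. Fix $k$, suppress the argument $\bar Z_t$, and put
$$e_t=F_t(\Theta(k))-\mathcal Q_t^\pi,\qquad \xi_t=\langle\nabla F_t(\Theta(k)),\Theta(k)-\Theta^\star\rangle-e_t.$$

**Bounding $\xi_t$.** The first-order Taylor approximation of $F_t(\Theta^\star)$ at $\Theta(k)$ equals $\mathcal Q_t^\pi-\xi_t$. The one at $\Theta(0)$ equals
$$M_t=\frac2m\sum_{i=1}^{m/2}\big\langle\nabla h_t(\Theta_i(0)),\boldsymbol v(\Theta_i(0))\big\rangle.$$
By Lemma A.1, their remainders are at most $2\beta\|\rho\|^2/\sqrt m$ and $\beta\|\rho\|^2/(2\sqrt m)$, respectively. Hence $|\xi_t|\le|M_t-\mathcal Q_t^\pi|+3\beta\|\rho\|^2/\sqrt m$.

Given $\bar Z_t$, the variable $M_t$ averages $m/2$ independent terms, each with mean $\mathcal Q_t^\pi$ and bounded by $L\|\nu\|$. Its variance is at most $2L^2\|\nu\|^2/m$. The triangle inequality in $L^2$ gives $\mathbb E\xi_t^2\le C_T^{(2)}/m$.

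**Bounding the drift.** Let $d_t=\gamma e_{t+1}-e_t$. Condition on $\bar Z_t$, the initialization and the earlier trajectories. Then $e_t+\xi_t$ is fixed, while $\delta_t-d_t=r_t+\gamma\mathcal Q_{t+1}^\pi-\mathcal Q_t^\pi$ has mean zero by the tower property. Therefore
$$\mathbb E\langle D_k,\Theta(k)-\Theta^\star\rangle=\sum_{t<T}\gamma^t\,\mathbb E[d_t(e_t+\xi_t)].$$
Complete the square:
$$2d_t(e_t+\xi_t)=\gamma^2e_{t+1}^2-e_t^2+\xi_t^2-(d_t-\xi_t)^2.$$
Dropping the last term and summing with weights $\gamma^t$, we obtain
$$
2\,\mathbb E\langle D_k,\Theta(k)-\Theta^\star\rangle\le
-(1-\gamma)\mathbb E\,\mathcal R_T^\pi(\Theta(k))+\gamma^{T+1}\omega_{T,k}^2+\frac{C_T^{(2)}}{(1-\gamma)m}. \tag{6}
$$

**Final step.** For $t\le T$, Lemma A.1 and $F_t(\Theta(0))=0$ give $|F_t|\le L\|\rho\|$ on $\Omega_{\rho,m}$. Thus $\|D_k\|^2\le C_T^{(1)}/(1-\gamma)^2$. Since projection is nonexpansive,
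$$
\|\Theta(k+1)-\Theta^\star\|^2\le\|\Theta(k)-\Theta^\star\|^2+2\eta\langle D_k,\Theta(k)-\Theta^\star\rangle+\frac{\eta^2C_T^{(1)}}{(1-\gamma)^2}.
$$
Take expectations, insert (6), sum over $k<K$, and divide by $(1-\gamma)\eta K$. This proves (3).

For the average iterate $\bar\Theta$, expand each $F_t(\Theta(k))$ at $\bar\Theta$. The linear terms average to zero, so
$$\Big|F_t(\bar\Theta)-\frac1K\sum_{k<K}F_t(\Theta(k))\Big|\le\frac{2\beta\|\rho\|^2}{\sqrt m}.$$
By convexity of the square,
$$\mathcal R_T^\pi(\bar\Theta)\le\frac2K\sum_{k<K}\mathcal R_T^\pi(\Theta(k))+\frac{2C_T^{(2)}}{(1-\gamma)m}.$$
In expectation, each of the two terms is at most twice the right-hand side of (3). ∎

## Appendix C. Theoretical Analysis of Rec-NPG

### C.1 Proof of Theorem 6.1

**Bounding the cumulative score.** Fix $t<T$, a history $z_t$ and an action $a$, and write $G_t=G_t(\bar\alpha)$. For $s\in[0,\eta]$, let
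$$f_{a'}(s)=F_t((z_t,a');\Phi(n)+s\omega_n),\qquad \ell(s)=f_a(s)-\ln\sum_{a'}e^{f_{a'}(s)}.$$
The recurrent weights are bounded by $\bar\alpha$ along this segment. Lemma A.1 therefore gives $|f_{a'}'|\le L_t\|\rho\|$ and $|f_{a'}''|\le\beta_t\|\rho\|^2/\sqrt m$. With $A$ drawn from the softmax distribution at $s$,
$$\ell''=f_a''-\mathbb E[f_A'']-\operatorname{Var}(f_A')\ge-2G_t.$$
Since $\ell'(0)=g_t^n(z_t,a)$, Taylor's theorem yields
$$\eta\,g_t^n(z_t,a)\le\ln\pi_t^{n+1}(a|z_t)-\ln\pi_t^n(a|z_t)+\eta^2G_t.$$
Sum over $n<N$ and use $\pi_t^N\le1$ and $\pi_t^0=1/|\mathbb A|$:
$$\frac1N\sum_{n<N}g_t^n(z_t,a)\le\frac{\ln|\mathbb A|}{\eta N}+\eta G_t. \tag{7}$$

**Bounding the optimality gap.** The policy $\pi^n$ gives positive probability to every action, so Lemma A.2 applies with $\pi=\pi^n$ and $\pi'=\pi^\star$. Telescoping in $t$,
$$
\begin{aligned}
\mathbb E^{\pi^\star}\sum_{t<T}\gamma^t\mathcal A_t^{\pi^n}(\bar Z_t)
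&=\mathbb E^{\pi^\star}\sum_{t<T}\gamma^t\big(r_t+\gamma\mathcal V_{t+1}^{\pi^n}(Z_{t+1})-\mathcal V_t^{\pi^n}(Z_t)\big)\\
&=V_n-\gamma^T\,\mathbb E^{\pi^\star}\big[\mathcal V_T^{\pi^\star}(Z_T)-\mathcal V_T^{\pi^n}(Z_T)\big]\\
&\ge V_n-\frac{2\gamma^Tr_\infty}{1-\gamma}.
\end{aligned}
$$
Cauchy–Schwarz and the definition of $\kappa$ give
$$
\mathbb E^{\pi^\star}\sum_{t<T}\gamma^t(\mathcal A_t^{\pi^n}-g_t^n)
\le\Big(p_T(\gamma)\,\mathbb E^{\pi^\star}\sum_{t<T}\gamma^t(\mathcal A_t^{\pi^n}-g_t^n)^2\Big)^{1/2}
\le\sqrt{p_T(\gamma)\kappa\varepsilon_n}.
$$
Together, these show that
$$V_n\le\mathbb E^{\pi^\star}\sum_{t<T}\gamma^tg_t^n(\bar Z_t)+\frac{2\gamma^Tr_\infty}{1-\gamma}+\sqrt{p_T(\gamma)\kappa\varepsilon_n}.$$
The law under $\pi^\star$ does not depend on $n$. Averaging over $n$ and applying (7) inside the expectation proves (4). ∎

### C.2 Proof of Corollary 6.2

We take $\mathbb E_0$ in (4), bound the minimum by the average, and use $p_T(\gamma)\le1/(1-\gamma)$. If the iterates lie in $\Omega_{\rho,m}$, the choice $\bar\alpha=\alpha_m$ proves (5) without its last term.

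In general, (5) is immediate when $\tau>1$, because $V_n\le2r_\infty/(1-\gamma)$. When $\tau\le1$, every $n\le N$ satisfies
$$|W_{ii}(n)|\le\alpha+\rho_w\sqrt{N/m}\le\alpha_m+\frac1{2\varrho_1p}=:\bar\alpha.$$
Comparing coefficients shows that $p_j'\le p_j^2$ on $[0,\infty)$, so $1/p_j$ is 1-Lipschitz there. For $1\le j\le T$, it follows that
$$\frac1{p_j(\bar\alpha\varrho_1)}\ge\frac1{p_j(\alpha_m\varrho_1)}-\frac1{2p}\ge\frac1{2p_j(\alpha_m\varrho_1)}.$$
By (2), $G_t(\bar\alpha)\le8G_t(\alpha_m)$ for $t<T$, which gives (5). ∎

## Appendix D. An Example with Unrestricted Recurrent Weights

This appendix supports the last paragraph of Remark 6.3 and is not used in the proofs above. The directions are chosen by hand, and we do not assert that SGD produces them. An unadorned $\pi$ here denotes the number.

**Setting.** Take $T=2$, $\varrho=\sin$, $\alpha=\rho_w=\rho_u=1$ and $\mathbb A=\mathbb Y=\{0,\frac12\}$. Let $Y_0=\frac12$ and $Y_t=0$ for $t\ge1$. Write $\sigma_t=(-1)^{2A_t}$. The state at time 1 stores $\sigma_0$, and the only nonzero reward is $r_1=\sigma_0\sigma_1$. The optimal value is $\gamma$.

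We move a single unit with $c_i=1$. Then $|F_t|\le2/\sqrt m$ throughout, so every policy is within $O(m^{-1/2})$ of uniform. With absolute implied constants,
$$V_n=\gamma\big(1-O(m^{-1/2})\big),\qquad \kappa=O(1),\qquad \mathcal A_0^{\pi^n}=O(m^{-1/2}).$$

**A cycle with small error.** At weights $(w,2x,2\pi)$, the unit computes $h_0=\sigma_0\sin x$ and $h_1=\sigma_0\sigma_1f(x)$, where $f(x)=\sin(w\sin x)$. Fix $m$ and the initialization, let $N\to\infty$ with $\eta=N^{-1/2}$, and set
$$w^2=\frac{8m^{3/2}}{\eta},\qquad s=\frac{\eta}{4\sqrt m},\qquad x_*=\arcsin\frac{\pi}{2w}.$$
We have $f'(x_*)=0$, $f''(x_*)=-w^2(1+o(1))$, $f'''=O(w^3)$ and $ws\to0$. Hence
$$f'(x_*\pm s)=\mp w^2s\,(1+o(1))=\mp2m\,(1+o(1)).$$

Let $x$ alternate between $x_*+s$ and $x_*-s$. The step from $x_*\pm s$ uses a direction whose only nonzero entry is $\mp1/\sqrt m$, so it lies in $\mathcal B$. Along this direction, the derivative of $F_1$ is $(1+o(1))\sigma_0\sigma_1$, and that of $F_0$ is $O(1/m)$. Thus $g_1^n=(1+o(1))\mathcal A_1^{\pi^n}$ and $\varepsilon_n=O(1/m)+o(1)$ on the cycle.

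**Reaching the cycle.** First move $U_i$ to its target, and then move $W_{ii}$ alone. This takes $O(N^{3/4})$ steps for fixed $m$. During these steps $\varepsilon_n$ is bounded independently of $N$. In the first stage this follows from Lemma A.1, and in the second from $|\partial_wh_t|\le1$ for $t\le1$. Consequently,
$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\sqrt{\varepsilon_n}=O(m^{-1/2}).$$

Now let $N\to\infty$ and then $m\to\infty$. The left-hand side of (1) tends to $\gamma$, while the expression on the right tends to $\gamma^2/(1-\gamma)^2$. The hidden factor is bounded because $\|\rho\|=\sqrt2$ and $p_2(\alpha_m)\le3$. Hence (1) fails for these directions when $\gamma$ is small.
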